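# An elementary proof of the Heavy-ball convergence region under the Regularity Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xiong, Chi, Hu and Zhang found an explicit region of step sizes and momentum parameters in which the Heavy-ball method, started close to the true signal, converges linearly under the Regularity Condition of phase retrieval. Their proof rests on the Kalman–Yakubovich–Popov (KYP) lemma. We give a short, self-contained proof. After a change of parameters, a Lyapunov function can be written down, and it decays by one application of the Cauchy–Schwarz inequality. The proof covers the whole region except for certain endpoints included in the original statement. We show separately that the statement is false at these endpoints in every dimension $n\ge2$.**

## I. Introduction

Phase retrieval asks for a nonzero signal $x\in\mathbb R^n$ given only the magnitudes of linear measurements of it. A common approach computes a rough estimate and refines it by running a first-order method on a nonconvex loss $\ell$ [1]. The refinement is analyzed in a neighborhood $\mathcal N_x(c)=\{z:\|z-x\|\le c\|x\|\}$ through the following property.

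*Definition 1:* Let $\mu,\lambda,c>0$. The loss $\ell$ satisfies the Regularity Condition RC$(\mu,\lambda,c)$ if every $z\in\mathcal N_x(c)$ obeys

$$\langle\nabla\ell(z),z-x\rangle\ge\frac\mu2\|\nabla\ell(z)\|^2+\frac\lambda2\|z-x\|^2. \tag{1}$$

For a nonsmooth loss, $\nabla\ell$ denotes the generalized gradient used by the algorithm. We assume nothing about it beyond (1). The algorithm is the Heavy-ball method [2]:

$$z_{k+1}=z_k-\alpha\nabla\ell(z_k)+\beta(z_k-z_{k-1}),\qquad 0\le\beta<1. \tag{2}$$

The main result of Xiong, Chi, Hu and Zhang [3, Theorem 3] is an explicit region of pairs $(\alpha,\beta)$ for which (2), properly initialized, converges linearly. Their argument, detailed in [4], has four steps:

1. Reduce convergence to a Linear Matrix Inequality (LMI), following [5].
2. Rewrite the system so that the KYP lemma [6] applies and yields a positive definite matrix.
3. Use that lemma to pass to the frequency domain.
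4. Solve the resulting inequality over all frequencies.

Ugrinovskii, Petersen and Shames [7, Theorem 3] obtained asymptotic convergence for the same region, without its endpoints, when the condition holds globally. They use the circle criterion and a root-counting test for a quartic. Recent work on related methods also relies on the KYP lemma [8] or on passivity [9]. Explicit certificates for the Heavy-ball method appear in [10]–[12], but they assume convexity and smoothness.

This paper proves the result of [3] directly, with no LMI, frequency variable or external stability theorem. We write the error recursion as

$$e_{k+1}=(a+b)\gamma\,e_k-ab\,e_{k-1}+\delta_k,\qquad\|\delta_k\|\le r\|e_k\|,$$

with $a,b,|\gamma|\in[0,1)$. The Cauchy–Schwarz inequality then gives linear convergence whenever $r^2<(1-a^2)(1-b^2)(1-\gamma^2)$, and two explicit choices of $(a,b,\gamma)$ cover the region. The complete proof occupies Sections II and III-A.

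The statement in [3] includes endpoints, although the inequalities used to derive it are strict. Section III-B, which the proof does not use, shows that every point we omit admits a counterexample when $n\ge2$.

Some ingredients are standard. Centering the gradient as in (4) below is the usual loop transformation; see, for example, [13, Eq. (10)]. When $a=b$, our Lyapunov function is the classical quadratic form that the unperturbed recursion multiplies by $\beta$ at each step; compare [14] for quadratic losses. Our contribution is the three-parameter form of the recursion and the resulting short proof.

## II. Convergence analysis

Multiplying (1) by $2\mu$ and completing the square gives the equivalent inequality

$$\|\mu\nabla\ell(z)-(z-x)\|^2\le(1-\mu\lambda)\|z-x\|^2. \tag{3}$$

In particular $\mu\lambda\le1$. For $\alpha>0$, set

$$s=\sqrt{1-\mu\lambda}\in[0,1),\qquad p=1+\beta-\frac\alpha\mu,\qquad r=\frac{s\alpha}\mu,\qquad e_k=z_k-x.$$

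By (2), $e_{k+1}-pe_k+\beta e_{k-1}=\frac\alpha\mu\big(e_k-\mu\nabla\ell(z_k)\big)$. Hence

$$\|e_{k+1}-pe_k+\beta e_{k-1}\|\le r\|e_k\|\qquad\text{whenever }z_k\in\mathcal N_x(c). \tag{4}$$

For real parameters $b$ and $\gamma$, our Lyapunov function is

$$V(u,v)=\|u\|^2-2b\gamma\langle u,v\rangle+b^2\|v\|^2.$$

Its square can be completed in either variable:

$$V(u,v)=\|u-b\gamma v\|^2+b^2(1-\gamma^2)\|v\|^2=\|\gamma u-bv\|^2+(1-\gamma^2)\|u\|^2. \tag{5}$$

*Lemma 1:* Suppose that $a,b,|\gamma|\in[0,1)$ and

$$r^2<(1-a^2)(1-b^2)(1-\gamma^2). \tag{6}$$

Then there is $\rho\in(0,1)$, depending only on $a,b,\gamma,r$, such that for all $u,v,w\in\mathbb R^n$,

$$\|u-(a+b)\gamma v+ab\,w\|\le r\|v\|\quad\Longrightarrow\quad V(u,v)\le\rho^2V(v,w).$$

*Proof:* By (6) and continuity, some $\rho\in(a,1)$ satisfies

$$\rho^2r^2\le(\rho^2-a^2)(\rho^2-b^2)(1-\gamma^2).$$

The hypothesis says that $u-b\gamma v=a(\gamma v-bw)+\delta$ with $\|\delta\|\le r\|v\|$. Since $a^2+(\rho^2-a^2)=\rho^2$, the Cauchy–Schwarz inequality gives

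$$\begin{aligned}\|u-b\gamma v\|^2&\le\rho^2\Big(\|\gamma v-bw\|^2+\frac{\|\delta\|^2}{\rho^2-a^2}\Big)\\&\le\rho^2\|\gamma v-bw\|^2+(\rho^2-b^2)(1-\gamma^2)\|v\|^2.\end{aligned}$$

Add $b^2(1-\gamma^2)\|v\|^2$ to both sides. By (5), the left side becomes $V(u,v)$ and the right side becomes $\rho^2V(v,w)$. ∎

## III. Analytical Result

### A. Convergence condition of the Heavy-ball method

To apply Lemma 1 to (4), we match the coefficients.

*Lemma 2:* Let $0\le\beta<1$ and $r\ge0$, and suppose that one of the following holds:

- **(A)** $4\beta r^2<(1-\beta)^2(4\beta-p^2)$;
- **(B)** $|p|\ge 4\beta/(1+\beta)$ and $r<1+\beta-|p|$.

Then there are $a,b,|\gamma|\in[0,1)$ satisfying $ab=\beta$, $(a+b)\gamma=p$ and (6).

*Proof:* In case (A) we have $p^2<4\beta$. Take $a=b=\sqrt\beta$ and $\gamma=p/(2\sqrt\beta)$. Then (6) is exactly (A).

In case (B), define $\gamma\in(-1,1)$ by $(1+\beta)\gamma|\gamma|=p$. Let $a,b$ be the roots of

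$$t^2-(1+\beta)|\gamma|\,t+\beta,$$

so that $ab=\beta$ and $(a+b)\gamma=p$. The discriminant is $(1+\beta)|p|-4\beta\ge0$, so the roots are real and nonnegative. Moreover,

$$(1-a^2)(1-b^2)=(1+ab)^2-(a+b)^2=(1+\beta)^2(1-\gamma^2)>0.$$

Together with $ab<1$, this gives $a,b<1$. The right side of (6) equals $(1+\beta)^2(1-\gamma^2)^2=(1+\beta-|p|)^2$, which exceeds $r^2$. ∎

The region of [3] is described by three functions of $\beta$:

$$SR_1=\frac{\mu(1+6\beta+\beta^2)}{1+\beta},\qquad SR_2=\frac{2(1+\beta)(1-\sqrt{1-\mu\lambda})}{\lambda},\qquad H=\frac{P_2-\sqrt{P_2^2-4P_1P_3}}{2P_1}.$$

Here $P_1,P_2,P_3$ are the polynomials of [3], which can be written as

$$P_1=4\mu\lambda\beta-(1+\beta)^2,\qquad P_2=-2\mu(1+\beta)(1-\beta)^2,\qquad P_3=-\mu^2(1-\beta)^4.$$

As in [4, Section 5], proper initialization means that $z_{-1}$ and $z_0$ lie in a smaller ball around $x$.

*Theorem 1:* Let $\ell$ satisfy RC$(\mu,\lambda,c)$, let $0\le\beta<1$, and suppose that

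$$0<\alpha<H\qquad\text{or}\qquad SR_1\le\alpha<SR_2. \tag{7}$$

Then there are $\rho\in(0,1)$ and $K\ge1$, depending only on $\alpha,\beta,\mu,\lambda$, with the following property. If $z_{-1},z_0\in\mathcal N_x(c/K)$, the Heavy-ball iterates stay in $\mathcal N_x(c)$ and

$$\|z_k-x\|\le K\rho^k\max\{\|z_0-x\|,\|z_{-1}-x\|\}\qquad\text{for all }k\ge0.$$

*Proof:* We first check that (A) or (B) holds. Put $\alpha_0=\mu(1-\beta)^2/(1+\beta)$. The quantity $p$ decreases with $\alpha$. It equals $4\beta/(1+\beta)$ at $\alpha_0$ and $-4\beta/(1+\beta)$ at $SR_1$. Three ranges cover (7).

1) Let $0<\alpha\le\alpha_0$. Then $1+\beta-|p|=\alpha/\mu>r$, so (B) holds.

2) Let $SR_1\le\alpha<SR_2$. Since $SR_2=2\mu(1+\beta)/(1+s)$, we have $1+\beta-|p|=2(1+\beta)-\alpha/\mu>r$, so (B) holds.

3) Let $\alpha_0<\alpha<H$. Substituting the definitions of $p$ and $r$ gives

$$\begin{aligned}Q(\alpha)&:=\mu^2\big[(1-\beta)^2(4\beta-p^2)-4\beta r^2\big]\\&=4\mu\lambda\beta\alpha^2-(1+\beta)^2(\alpha-\alpha_0)^2=P_1\alpha^2-P_2\alpha+P_3.\end{aligned} \tag{8}$$

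Here $Q(\alpha_0)\ge0$ and $P_1\le-(1-\beta)^2<0$. So $Q$ is strictly concave with real roots, and the larger root is $H$. Hence $Q>0$ on $(\alpha_0,H)$, which is (A).

Now take $a,b,\gamma$ from Lemma 2 and $\rho$ from Lemma 1. Put $K=2/\sqrt{1-\gamma^2}$ and $M=\max\{\|e_0\|,\|e_{-1}\|\}$. We show by induction that

$$V(e_k,e_{k-1})\le4M^2\rho^{2k}.$$

For $k=0$ this follows from the definition of $V$. If it holds for $k$, the last expression in (5) gives

$$\|e_k\|\le KM\rho^k\le c\|x\|.$$

This is the asserted bound, and it places $z_k$ in $\mathcal N_x(c)$. Thus (4) holds, and Lemma 1 gives the claim for $k+1$. ∎

*Remark 1:* For $\beta=0$ we have $H=SR_1=\mu<SR_2$. Then (7) reads $0<\alpha<2(1-\sqrt{1-\mu\lambda})/\lambda$, which is the condition for the Gradient method in [3, Theorem 2].

### B. Endpoints of the stability region

The region printed in [3] is

$$SR_1\le\alpha\le SR_2\qquad\text{or}\qquad0\le\alpha\le\min\{SR_1,H\}.$$

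In view of Remark 1, any point of it outside (7) is of one of three types:

$$\text{(i) }\alpha=0,\qquad\text{(ii) }\alpha=SR_2,\qquad\text{(iii) }\beta>0\text{ and }\alpha=H\le SR_1.$$

None of these can be added to Theorem 1. For (iii) we use a slowly decaying spiral. Rotating trajectories are an established source of Heavy-ball counterexamples [12], [13], [15].

*Proposition 1:* Let $n\ge2$, $0\le\beta<1$ and $\mu,\lambda>0$ with $\mu\lambda\le1$. In each of the cases (i)–(iii), there is a $C^1$ loss satisfying (1) on all of $\mathbb R^n$, and there are initial points $z_{-1},z_0$ arbitrarily close to $x$, for which (2) does not converge linearly to $x$.

*Proof:* For (i) and (ii), take $\ell(z)=\frac{1+s}{2\mu}\|z-x\|^2$, which satisfies (3), and any $z_{-1}=z_0\ne x$. In case (i) the iterates are constant. In case (ii) we have $e_{k+1}+\beta e_k=-(e_k+\beta e_{k-1})\neq0$ for all $k\ge0$, so $e_k\not\to0$.

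For (iii), we first construct a trajectory and then a loss that produces it.

*The trajectory.* Since $\alpha_0\le H\le SR_1$, we have $|p|\le4\beta/(1+\beta)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=p(1+\beta)/(4\beta)$. Comparing real and imaginary parts gives

$$\eta:=\zeta-p+\beta\bar\zeta=\frac{1-\beta}{1+\beta}(\zeta-\beta\bar\zeta)\ne0.$$

Hence $|\eta|^2=(1-\beta)^2\big(1-p^2/(4\beta)\big)$, which equals $r^2$ because $Q(H)=0$ in (8).

Identify a coordinate plane of $\mathbb R^n$ with $\mathbb C$. Put $y_j=\zeta^j/j$ and $d_j=y_{j+1}-py_j+\beta y_{j-1}$. Then

$$\frac{d_j}{y_j}=\frac{j\zeta}{j+1}-p+\frac{j\beta\bar\zeta}{j-1}=\eta\Big(1-\frac{1+\beta}{(1-\beta)j}\Big)+O(j^{-2}).$$

So there is $N\ge2$ such that $\|d_j\|<r\|y_j\|$ for all $j\ge N$.

*The loss.* The points $y_j$, $j\ge N$, are distinct and nonzero and tend to $0$. Choose disjoint closed balls $B_j$ centered at them, of radius at most $\|y_j\|/2$, so small that $\|d_j\|\le r\|y\|$ for all $y\in B_j$.

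There is a smooth $f_j$ supported in $B_j$ with $\nabla f_j(y_j)=d_j$ and $\|\nabla f_j\|\le\|d_j\|$ everywhere. To obtain it, take any nonzero smooth bump function and translate a point of maximal gradient norm to $y_j$. Then shrink its support about $y_j$, rotate it, and rescale its values.

The sum $f=\sum_{j\ge N}f_j$ is smooth away from $0$, with $\|\nabla f(y)\|\le r\|y\|$ and $f(y)=O(\|y\|^2)$. It is therefore $C^1$, and

$$\ell(x+y)=\frac{\|y\|^2}{2\mu}-\frac{f(y)}\alpha$$

satisfies (3) everywhere. For this loss, (2) reads $e_{k+1}=pe_k-\beta e_{k-1}+\nabla f(e_k)$. Starting from $(e_{-1},e_0)=(y_{j-1},y_j)$ with any $j\ge N$ gives $\|e_k\|=1/(j+k)$, which is not linear convergence. ∎

*Remark 2:* The examples for (i) and (ii) also work for $n=1$. We make no claim about (iii) when $n=1$.

## IV. Conclusions

Under the Regularity Condition and with initialization near the signal, the Heavy-ball convergence region of [3] follows from completing one square in two ways and applying the Cauchy–Schwarz inequality. The same Lyapunov function keeps the iterates in the neighborhood where the condition holds. The only parameters of the original statement left out are endpoints at which it fails for $n\ge2$.
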